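# The Simplex-type Method for Semidefinite Programs: Bottlenecks and Limits to Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pataki extended the simplex method to semidefinite programs and left its convergence open. We construct programs on which the method has a *bottleneck*: a non-optimal basic solution that every run from a given start must hit exactly before it can do better. The programs and their duals are strictly feasible, every primal feasible solution is nondegenerate, and the optimum is unique and strictly complementary. We draw two consequences. First, on a program with one 5 by 5 matrix variable, every pivot rule subject to continuous noise, however small, almost surely fails to approach the optimal value. For a block-diagonal cone this happens on an open set of data. Second, for each $q\ge3$ there are block-diagonal programs of order $2q+1$, with rational data and a rational optimum, that defeat every rule computing exactly with radicals and roots of polynomials of degree below $2^q$. On these programs degree $2^q$ suffices.

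## 1 Introduction

We study the cone-LP

$$\begin{array}{ll} \text{Min} & \langle c,x\rangle\\ \text{s.t.} & x\in K,\quad Ax=b\end{array}\qquad (P)$$

where $K$ is the semidefinite cone, or a product of such cones. Pataki [14] proposed a simplex-type method for (P). At a basic solution it writes feasible directions as sums $f+g$, with $f$ in the span of the current face and $g\in K$. It selects an improving extreme ray of the cone of these pairs, and performs a linesearch. The conclusion of [14] names convergence as the first issue on which the success of the method depends.

In linear programming, nondegeneracy makes every pivot rule finite. In semidefinite programming one expects some rules to fail. Wolfe [15] showed that feasible direction methods can jam at a non-optimal point. Muramatsu [9] and Muramatsu and Vanderbei [11] showed the same for particular affine-scaling methods for SDP. Such examples concern one way of choosing directions, and leave the hope that a better choice will work. Lower bounds valid for all pivot rules are known for the active-set method with a nonlinear objective [3], but these count the steps of a run. We know of no published convergence proof or counterexample for the method of [14]. Other simplex-like methods appear in [8], [10], [16]; we make no claim about them.

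We ask whether some implementable pivot rule always converges on well-behaved programs. The answer is negative in two models of implementation.

1. *Rules with noise.* For every odd $n\ge5$ we give a program over $\mathcal S^n_+$ on which any convergent run from a given start contains a linesearch that lowers the rank by at least $(n-1)/2$ at once. A rule whose choices have no atoms almost surely never makes this step. Such rules also fail on an open set of programs over $\mathcal S^2_+\times\mathcal S^2_+\times\mathbb R_+$ (Theorem 4.2).
2. *Rules in exact arithmetic.* Over $(\mathcal S^2_+)^q\times\mathbb R_+$, with $q\geq 3$ and $2q$ equations, there are rational programs on which a convergent rule must extract a root of a polynomial of degree at least $2^q$, even if all radicals are free (Theorem 4.5). Here the linesearch needs only square roots, and the optimum is rational.

Neither statement restricts the time or memory of the rule. The failure is also not a matter of missing the exact optimum: the programs can be chosen so that an infinite run closes an arbitrarily small fraction of the initial gap.

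The examples share one mechanism. A variable $\eta\ge0$ buys more of a resource, and is positive at the optimum. As long as any of the resource is unused, an extreme ray that increases $\eta$ only increases the unused amount, and so is not improving. Hence $\eta$ cannot enter until the resource is exactly exhausted. In LP the ratio test would achieve this. Here the unused amount can be passed around along a curved boundary forever.

Bajaj [4] used Galois theory to show that optimal solutions may not be expressible by radicals; see [13] for SDP. Our exact model combines the radical and root computation trees of Bannister et al. [5]. Those works obstruct the computation of an exact answer. In our examples the obstruction prevents the method from even approximating the optimal value.

Section 2 describes the method. Section 3 constructs the programs and their bottlenecks. Section 4 derives the consequences for pivot rules.

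## 2 Preliminaries

We regard $K$ as the set of positive semidefinite matrices in a space $V$ of symmetric block-diagonal matrices of order $n$. A factor $\mathbb R_+$ is a block of order one. Nullspaces and rangespaces are denoted by $N(\cdot)$ and $R(\cdot)$. If $F$ is the smallest face of $K$ containing $x$, and $F^\triangle$ is its conjugate, then

$$\operatorname{lin}F=\{f\in V:R(f)\subseteq R(x)\},\qquad \operatorname{lin}F^\triangle=\{y\in V:yx=0\}.$$

As in [14], a feasible $x$ is *basic* if $N(A)\cap\operatorname{lin}F=\{0\}$, that is, if it is an extreme point. It is *nondegenerate* if $R(A^t)\cap\operatorname{lin}F^\triangle=\{0\}$. A *dual slack* is a $z\in K$ with $z-c$ orthogonal to $N(A)$. It is *strictly complementary* to $x$ if $zx=0$ and the two ranks add up to $n$.

**Definition 2.1** *A program is* regular *if it and its dual are strictly feasible, all its feasible solutions are nondegenerate, and it has a unique optimal solution, which has a strictly complementary dual slack.*

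If the optimal solution is unique, no nonzero $d\in K\cap N(A)$ has $\langle c,d\rangle\le0$. Then the level sets are bounded and, by separation, the dual is strictly feasible. So we need not verify dual strict feasibility separately.

The method works with the cone

$$D_F=\{(f,g):f\in\operatorname{lin}F,\ g\in K,\ A(f+g)=0\}.$$

We identify an extreme ray with a generator $(f,g)$, and call it *improving* if $\langle c,f+g\rangle<0$. The linesearch computes $\alpha^*=\max\{\alpha:x+\alpha f\in F\}$.

**Definition 2.2** *A* pivot *replaces a basic $x$ by $x+\alpha^*(f+g)$, where $(f,g)$ is any improving extreme ray of $D_F$. A* purification step *replaces a nonbasic $x$ by $x+\alpha^*f$, where $f$ is any nonzero element of $N(A)\cap\operatorname{lin}F$ with $\langle c,f\rangle\le0$. A* run *is a finite or infinite sequence of such steps.*

Thus we allow every way of selecting the improving ray in Algorithm Simplex of [14], together with the purification algorithm of that paper.

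**Remark 2.3** Purification has to be allowed, because a pivot need not produce a basic solution, contrary to a conjecture in [14]. Take the 3 by 3 semidefinite matrices with unit diagonal, and let $\mathbf 1=(1,1,1)^t$. The matrix $x$ with off-diagonal entries $-1/2$ is basic, and $\mathbf 1$ spans its nullspace. The matrix $y$ with $y_{12}=1$ and $y_{13}=y_{23}=0$ is the midpoint of two feasible matrices of rank one. Put $g=y\mathbf 1\mathbf 1^ty/\mathbf 1^ty\mathbf 1$ and $f=y-g-x$. As $g$ has rank one, $(f,g)$ is extreme, and it is improving for $c=x-y$. As $y-g$ is semidefinite of rank one, $\alpha^*=1$ and the pivot ends at $y$.

**Lemma 2.4** *Let $x$ be basic, $(f,g)\in D_F$, and $d=f+g$.*

1. *If $R(g)\cap R(x)=\{0\}$, then $R(g)=d\,N(x)$, and $(f,g)$ is the only pair in $D_F$ with this property and sum $d$.*

*If $(f,g)$ is an improving extreme ray, the following also hold.*

2. *No $(f',g')\in D_F$ satisfies $g'\ne0$, $g-g'\in K$ and $\langle c,f'+g'\rangle\ge0$.*
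3. *$R(g)\cap R(x)=\{0\}$, and the result of the pivot has rank less than $\dim(R(x)+R(g))$.*

**Proof** 1. Taking orthogonal complements gives $N(g)+N(x)=\mathbb R^n$. Since $g$ agrees with $d$ on $N(x)$, we get $R(g)=d\,N(x)$. So $d$ determines $N(g)$, and it determines $g$ on both summands.

2. The pair $(f-f',g-g')$ would lie in $D_F$. Then $(f',g')$ would be a positive multiple of $(f,g)$, and hence improving.

3. Otherwise the intersection contains a vector $v\ne0$ supported in one block. For small $\epsilon>0$ the pair $(-\epsilon vv^t,\epsilon vv^t)$ contradicts 2. The rank bound follows, because $x+\alpha^*f$ has smaller rank than $x$. □

In particular, different improving extreme rays give different directions.

## 3 Geometry

### 3.1 A bottleneck in the semidefinite cone

Fix integers $p\ge2$ and $M\ge2$, and let $n=2p+1$. Let $e$ be the last unit vector of $\mathbb R^{p+1}$, and put

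$$E=(I_p\ \ 0)\in\mathbb R^{p\times(p+1)},\qquad J=E^tE,\qquad B=J-p\,ee^t .$$

The variables are $\theta\in\mathbb R$ and $S\in\mathcal S^{p+1}$, and we write $\eta=e^tSe$. Our first program is

$$\begin{array}{ll}\text{Min}&\eta-2M\theta\\ \text{s.t.}&x=\begin{pmatrix}I_p&\theta E\\ \theta E^t&S\end{pmatrix}\in\mathcal S^n_+,\qquad\langle B,S\rangle=p.\end{array}\qquad(P_1)$$

It has the form (P), with integer data. The nullspace of $A$ consists of the matrices

$$d(\tau,\Delta)=\begin{pmatrix}0&\tau E\\ \tau E^t&\Delta\end{pmatrix},\qquad\langle B,\Delta\rangle=0 .$$

Let $W=S-\theta^2J$ be the Schur complement. Feasibility means

$$W\succeq0,\qquad\langle J,W\rangle=p(1+\eta-\theta^2).\tag{3.1}$$

With $Q=Q(\theta)=\binom{-\theta E}{I}$ we have

$$N(x)=Q\,N(W),\qquad R(x)=\{(a,\theta E^ta+u):a\in\mathbb R^p,\ u\in R(W)\}.\tag{3.2}$$

Three feasible solutions will matter.

| | $\theta$ | $W$ | objective value |
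|---|---|---|---|
| $x^0$ | $0$ | $p\,e_1e_1^t$ | $0$ |
| $\hat x$ | $1$ | $0$ | $-2M$ |
| $x^*$ | $M$ | $(M^2-1)ee^t$ | $-M^2-1$ |

**Lemma 3.1** *$(P_1)$ is regular, with optimal solution $x^*$.*

**Proof** The choice $\theta=0$, $S=2J+ee^t$ is strictly feasible. By (3.1) the objective equals

$$(\theta-M)^2+\langle J,W\rangle/p-M^2-1,$$

so $x^*$ is the unique optimum. The matrix $z=Q(M)JQ(M)^t/p$ satisfies $\langle z,x\rangle=\eta-2M\theta+M^2+1$ whenever $Ax=b$. It is therefore a dual slack complementary to $x^*$. The ranks of $z$ and $x^*$ are $p$ and $p+1$.

Let $x$ be feasible and $y\in R(A^t)\cap\operatorname{lin}F^\triangle$. By (3.2), $y=QYQ^t$ with $YW=0$. For every $d(\tau,\Delta)\in N(A)$,

$$0=\langle y,d(\tau,\Delta)\rangle=\langle Y,\Delta-2\theta\tau J\rangle .$$

Taking $\tau=0$ gives $Y=\nu B$ for some $\nu$. Taking $\Delta=0$ then gives $\nu\theta=0$. If $\nu\ne0$, then $\theta=0$, and $W=0$ since $B$ is invertible. So $S=0$, contradicting $\langle B,S\rangle=p$. Hence $y=0$. □

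Let $\Phi$ be the face $\eta=0$ of the feasible set. On $\Phi$ we have $We=0$ and $\operatorname{tr}W=p(1-\theta^2)$. So $\theta\le1$ there, with equality only at $\hat x$.

Suppose that $x\in\Phi$ and $\operatorname{rank}W\le p-1$. Then $N(W)$ contains a vector $w$ with $Ew\ne0$, and the first $p$ coordinates of $d(\tau,\Delta)Qw$ are $\tau Ew$. Hence

$$N(A)\cap\operatorname{lin}F=\{d(0,\Delta):R(\Delta)\subseteq R(W),\ \operatorname{tr}\Delta=0\}.\tag{3.3}$$

Such an $x$ is basic if and only if $\operatorname{rank}W\le1$. In particular, $x^0$ and $\hat x$ are basic.

**Theorem 3.2** *Consider any run on $(P_1)$ starting at $x^0$.*

1. *As long as it has not reached $\hat x$, its iterates satisfy*
$$\eta=0,\qquad0\le\theta<1,\qquad1\le\operatorname{rank}W\le p-1.\tag{3.4}$$
*In particular, their objective values exceed $-2M$. If $p=2$, they are all basic.*
2. *A step that reaches $\hat x$ is a pivot. In its linesearch, $x$ has rank $p+1$ and $x+\alpha^*f$ has rank at most $1$.*

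**Proof** The point $x^0$ satisfies (3.4). Let $x$ be any iterate satisfying it. By (3.3), a purification step leaves $\theta$ and $\eta$ unchanged and does not increase the rank, so it preserves (3.4).

Now consider a pivot along $(f,g)$, with $f+g=d(\tau,\Delta)$. Let $\bar e=(0,e)\in\mathbb R^n$. Since $x\bar e=0$, we have $f\bar e=0$, and so $g\bar e=(0,\Delta e)$. Suppose that $\delta=\bar e^tg\bar e$ is positive. We split off the last column of $g$, as in the decomposition of semidefinite matrices with chordal sparsity [1]. Put $v=\Delta e/\sqrt\delta$, take a unit vector $u\in R(W)$, and let

$$g'=\frac{g\bar e\bar e^tg}{\delta}=\begin{pmatrix}0&0\\0&vv^t\end{pmatrix},\qquad f'=-(v^tBv)\begin{pmatrix}0&0\\0&uu^t\end{pmatrix}.$$

By the Cauchy–Schwarz inequality, $g-g'\succeq0$. By (3.2), $f'\in\operatorname{lin}F$. Since $u^te=0$, we have $u^tBu=1$, and therefore $f'+g'\in N(A)$. Finally,

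$$\langle c,f'+g'\rangle=(v^te)^2=\delta>0 .$$

This contradicts Lemma 2.4(2). Hence $\delta=0$, so $g\bar e=0$ and the new iterate lies in $\Phi$.

The pivot is improving, so $\theta$ increases. Both $R(x)$ and $R(g)$ are orthogonal to $\bar e$, so the new iterate has rank at most $2p-1$ by Lemma 2.4(3). Thus it is either $\hat x$ or satisfies (3.4). This proves 1.

If the new iterate is $\hat x$, then $R(x+\alpha^*f)\subseteq R(x)\cap R(\hat x)$. By (3.2) this intersection consists of the vectors $(a,E^ta)$ with $(1-\theta)E^ta\in R(W)$. Since $x$ is basic, $W$ has rank one, and the intersection is a line. □

The run is not trapped for lack of choice. Within $\Phi$, every improving feasible direction is available, including the one leading to $\hat x$.

**Lemma 3.3** *Let $x$ be basic and satisfy (3.4), and let $y\in\Phi$ have a larger value of $\theta$. Then $y-x=f+g$ for an improving extreme ray of $D_F$. In particular, there are uncountably many such rays.*

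**Proof** Choose $y_F\in F$ of maximum trace subject to $y_F\preceq y$. Put $g=y-y_F$ and $f=y_F-x$. Maximality gives $R(g)\cap R(x)=\{0\}$. Write $d=y-x=d(\tau,\Delta)$, so that $\tau>0$ and $\Delta e=0$.

By Lemma 2.4(1) and $dQe=0$, every vector in $R(g)$ has the form $dQw$ with $w^te=0$. Its first $p$ coordinates are $\tau Ew$. So a vector of $R(g)$ vanishes if its first $p$ coordinates do.

Suppose that $(f',g')$ and $(f-f',g-g')$ lie in $D_F$, and write $f'+g'=d(\tau',\Delta')$. Put

$$(f'',g'')=(f',g')-(\tau'/\tau)(f,g),\qquad d''=f''+g''.$$

Then $R(g'')\subseteq R(g)$, and the first $p$ rows of $d''$ vanish. For $v\in N(x)$ the vector $d''v=g''v$ lies in $R(g)$, so it is zero. Hence $d''\in N(A)\cap\operatorname{lin}F=\{0\}$. The range of $f''=-g''$ now lies in $R(x)\cap R(g)$, so $f''=g''=0$. Thus $(f,g)$ is extreme.

The last claim follows because $\Phi$ has dimension $p(p+1)/2\ge3$, and the admissible $y$ form a nonempty open subset of it. □

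### 3.2 A bottleneck defined by a sum of square roots

Let $q\ge2$. For $i=1,\dots,q$ put

$$a_i=\tfrac12\Big(i+1-\tfrac1{i+1}\Big),\qquad r_i=\sqrt{1+a_i^2}=\tfrac12\Big(i+1+\tfrac1{i+1}\Big).$$

For a positive vector $\lambda=(\lambda_0,\dots,\lambda_q)$ define

$$G(\theta)=\lambda_0\theta+\sum_{i=1}^q\lambda_i\sqrt{\theta^2+a_i^2},\qquad\gamma=G'(1)=\lambda_0+\sum_{i=1}^q\lambda_i/r_i .$$

The function $G$ is strictly convex, and increasing on $[0,\infty)$. Let $\Omega\subseteq\mathbb R^{q+2}$ be the open cone of pairs $(\lambda,\beta)$ with $\lambda>0$ and $G(0)<\beta<G(1)$. For such a pair our second program is

$$\begin{array}{ll}\text{Min}&\eta-\gamma\theta\\ \text{s.t.}&x_i=\begin{pmatrix}s_i+\theta&a_i\\a_i&s_i-\theta\end{pmatrix}\in\mathcal S^2_+\quad(i=1,\dots,q),\qquad\eta\ge0,\\[2mm]&\lambda_0\theta+\sum_{i=1}^q\lambda_is_i=\beta+\eta .\end{array}\qquad(P_2)$$

This is (P) with $x=(x_1,\dots,x_q,\eta)$, $K=(\mathcal S^2_+)^q\times\mathbb R_+$, and $2q$ independent equations. Below, "block" refers to one of the $x_i$. An element of $N(A)$ is given by increments $\tau,\Delta s_i,\Delta\eta$ of the variables with

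$$\lambda_0\tau+\sum\lambda_i\Delta s_i-\Delta\eta=0.\tag{3.5}$$

Put $\sigma_i=s_i-\sqrt{\theta^2+a_i^2}$. The block $x_i$ is semidefinite if and only if $\sigma_i\ge0$. It has rank one if $\sigma_i=0$, and rank two if $\sigma_i>0$. The last equation of $(P_2)$ reads

$$G(\theta)+\sum\lambda_i\sigma_i=\beta+\eta .\tag{3.6}$$

Let $\hat\theta\in(0,1)$ solve $G(\hat\theta)=\beta$. We again name three feasible solutions; in each, (3.6) determines the remaining variable.

- $x^0$ has $\theta=\eta=0$, and $\sigma_i=0$ for $i\ge2$. Its value is $0$.
- $\hat x$ has $\theta=\hat\theta$ and $\sigma=0$. Its value is $-\gamma\hat\theta$.
- $x^*$ has $\theta=1$ and $\sigma=0$.

If $(\lambda,\beta)$ is rational, so are the data, $x^0$ and $x^*$.

**Lemma 3.4** *$(P_2)$ is regular, with optimal solution $x^*$.*

**Proof** Large $s_i$ give a strictly feasible point. By (3.6) the objective equals $G(\theta)-\gamma\theta-\beta+\sum\lambda_i\sigma_i$, so $x^*$ is the unique optimum. It has $\eta>0$.

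For a singular block let $z_i=\operatorname{adj}(x_i)/(2s_i)$. This matrix is semidefinite of rank one, and $z_ix_i=0$. For $d\in N(A)$ we have $\langle z_i,d_i\rangle=\Delta s_i-\theta\tau/s_i$. At $x^*$, (3.5) now shows that $(\lambda_1z_1,\dots,\lambda_qz_q,0)$ is a dual slack. It is strictly complementary to $x^*$.

Let $x$ be feasible. An element $y$ of $\operatorname{lin}F^\triangle$ has the form $(\mu_1z_1,\dots,\mu_qz_q,\mu_0)$, where $\mu_i=0$ for nonsingular blocks and $\mu_0=0$ if $\eta>0$. If $y\in R(A^t)$, then the linear form

$$\sum\mu_i(\Delta s_i-\theta\tau/s_i)+\mu_0\Delta\eta$$

is $\nu$ times the left side of (3.5), for some $\nu$. If $\nu\ne0$, comparing coefficients shows that all blocks are singular, $\eta=0$, and $G'(\theta)=0$. Then $\beta=G(\theta)=\min G\le G(0)$, a contradiction. Hence $y=0$. □

Again let $\Phi$ be the face $\eta=0$ of the feasible set. Suppose that $x\in\Phi$ has a singular block $x_i$, and let $f\in N(A)\cap\operatorname{lin}F$. Then $f_i$ is a multiple of $x_i$ with zero off-diagonal entry, so $f_i=0$. Therefore $f$ does not change $\theta$. By (3.5), such an $x$ is basic if and only if at most one block is nonsingular. In particular, $x^0$ and $\hat x$ are basic.

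**Theorem 3.5**

1. *As long as a run on $(P_2)$ from $x^0$ has not reached $\hat x$, it stays in $\Phi$ and has $0\le\theta<\hat\theta$. Only a pivot can reach $\hat x$.*
2. *Each basic iterate before $\hat x$ has uncountably many improving extreme rays.*
3. *The sequence $x^0,\hat x,x^*$ is a run.*

**Proof** 1. We show by induction that, in addition, each of these iterates has a singular block. Let $x$ be such an iterate. A purification step changes neither $\theta$ nor $\eta$, and keeps singular blocks singular.

Consider a pivot along $(f,g)$. Since $\theta<\hat\theta$, (3.6) shows that some block $x_j$ is nonsingular. Let $\bar g=(0,\dots,0,1)$. Let $\bar f$ have $I/\lambda_j$ in block $j$ and zeros elsewhere. Then

$$(\bar f,\bar g)\in D_F,\qquad\langle c,\bar f+\bar g\rangle=1 .$$

If the last component $\delta$ of $g$ were positive, $\delta(\bar f,\bar g)$ would contradict Lemma 2.4(2). So the new iterate lies in $\Phi$. It has a larger $\theta$, and it has a singular block by Lemma 2.4(3). By (3.6), either $\theta<\hat\theta$ or the new iterate is $\hat x$.

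2. Let $x_j$ be the nonsingular block of $x$. For $\theta'\in(\theta,\hat\theta]$ let $y\in\Phi$ be the point with parameter $\theta'$ and with $\sigma_i=0$ for $i\ne j$. Let $g$ have blocks $y_i$ for $i\ne j$ and zeros elsewhere. Put $f=y-x-g$. Then $(f,g)\in D_F$ is improving, and $\alpha^*=1$.

Suppose that $(f',g')\in D_F$ and $g-g'\in K$. For $i\ne j$ we have $g_i'=\mu_iy_i$ and $f'_i=-\nu_ix_i$. The off-diagonal entries of $f'+g'$ vanish, so $\mu_i=\nu_i$. The increment of $\theta$ along $f'+g'$ is $\mu_i(\theta'-\theta)$, so all the $\mu_i$ have a common value $\mu$. Equation (3.5) determines the remaining block, and $(f',g')=\mu(f,g)$. Thus each such $y$ is reached by a pivot.

3. Taking $\theta'=\hat\theta$ above gives the first pivot. At $\hat x$ take $(f,g)=(-\hat x,x^*)$. The same argument, applied to all $q$ blocks and with (3.5) determining the last component, shows that this pair is extreme. It is improving, and $\alpha^*=1$. □

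Fix $\lambda$ and let $\beta$ decrease to $G(0)$. Then $\langle c,\hat x\rangle\to0$, while $\langle c,x^*\rangle\to G(1)-G(0)-G'(1)<0$. Hence, for every $\epsilon\in(0,1)$,

$$\Omega_\epsilon=\{(\lambda,\beta)\in\Omega:\langle c,\hat x\rangle/\langle c,x^*\rangle<\epsilon\}$$

is a nonempty open cone. For data in $\Omega_\epsilon$, a run from $x^0$ that misses $\hat x$ closes less than the fraction $\epsilon$ of the initial gap.

### 3.3 Stability

For two blocks, perturbing the data does not remove the obstruction. Let $(A,b,c)$ be the data of $(P_2)$ with $q=2$, $\lambda=(1,1,1)$ and $\beta=3$. Here $G(0)=25/12$ and $G(1)=47/12$. Since $G(\theta)\to\infty$ as $\theta\to\pm\infty$, the face $\Phi$ is compact.

**Theorem 3.6** *Let $(A',b',c')$ be any data sufficiently close to $(A,b,c)$, and let $\Phi'$ be the face $\eta=0$ of its feasible set. The perturbed program and its dual are strictly feasible, and the minimum over $\Phi'$ is larger than the optimal value. Moreover, there is a set $T\subseteq\Phi'$ of at most two points, and a basic solution in $\Phi'\setminus T$, such that every run from it has the following property. Until the run reaches $T$, each iterate lies in $\Phi'$, is basic and nondegenerate, and has uncountably many improving extreme rays.*

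**Proof** Since $A$ is onto, strictly feasible points persist under small perturbations. This applies in particular to strictly feasible points near $x^*$. Dual strict feasibility persists as well.

The sets $\Phi'$ are uniformly bounded for data close to $(A,b)$, since otherwise normalizing would give a recession direction of $\Phi$. So $\Phi'$ lies in any prescribed neighbourhood of $\Phi$ once the data are close enough. As $\min_\Phi\langle c,x\rangle>\langle c,x^*\rangle$, the claim about the minimum follows.

Let $T$ be the set of points of $\Phi'$ with two singular blocks. For the original data, the system

$$Ax=b,\qquad\eta=0,\qquad\det x_1=\det x_2=0$$

has two solutions in $K$, given by the two roots of $G(\theta)=\beta$. At each, the linearized system reduces to $\Delta s_i=\theta\tau/s_i$ and $G'(\theta)\tau=0$, so it is nonsingular. Compactness and the implicit function theorem give $|T|\le2$.

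Let $u\in\mathcal S^2$ have a nonzero off-diagonal entry. Let $L_i(u)$ be the four-dimensional subspace in which block $i$ is a multiple of $u$, the other block is arbitrary, and $\eta=0$. The argument preceding Theorem 3.5 shows that $A$ maps $L_i(u)$ bijectively onto $\mathbb R^4$. The unique $\bar f\in L_i(u)$ with $A(\bar f+\bar g)=0$ satisfies $\langle c,\bar f+\bar g\rangle=1$. By compactness and continuity, the following hold for all close enough data, all $x\in\Phi'$ and $i=1,2$:

- $A'$ maps $L_i(x_i)$ bijectively onto $\mathbb R^4$.
- The unique $\bar f\in L_i(x_i)$ with $A'(\bar f+\bar g)=0$ satisfies $\langle c',\bar f+\bar g\rangle>0$.

Suppose that $x\in\Phi'$ has exactly one singular block $x_i$. Then $\operatorname{lin}F=L_i(x_i)$, so the first property makes $x$ basic and nondegenerate. The second property and Lemma 2.4(2) show that every pivot stays in $\Phi'$. By Lemma 2.4(3), its result has a singular block. So the result lies in $T$, or again has exactly one singular block.

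At such an $x$ the map $(f,g)\mapsto g$ is an isomorphism of $D_F$ onto $K$, and $\langle c',f+g\rangle$ is a linear function of $g$. This function vanishes on the nonsingular block and is positive at $\bar g$. It is negative somewhere, since $x$ is not optimal. Hence it is negative on a nonempty open set of rank-one matrices in block $i$. These give uncountably many improving extreme rays.

For the starting point take the solution of $A'x=b'$ in $L_2(x^0_2)$. It is close to $x^0$, so it is feasible and has exactly one singular block. □

## 4 Algorithms

A *rule* selects the steps of a run. It may depend on the data and on the whole history, and it may be randomized.

### 4.1 Rules with noise

**Definition 4.1** *A rule is* noisy *if, whenever uncountably many improving extreme rays are available, each single one is selected with probability zero, conditionally on the history.*

This models any rule whose intended pivot is disturbed by a continuous random error. The error may be arbitrarily small, and may decrease arbitrarily fast. The linesearch remains exact, and purification steps are unrestricted.

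**Theorem 4.2** *For every noisy rule, each of the following holds with probability one.*

1. *On $(P_1)$, started at $x^0$, all objective values exceed $-2M$, while the optimal value is $-M^2-1$.*
2. *On $(P_2)$ with data in $\Omega_\epsilon$, started at $x^0$, less than the fraction $\epsilon$ of the initial gap is closed.*
3. *On each program of Theorem 3.6, started at the basic solution given there, the objective values stay bounded away from the optimal value.*

**Proof** In the first two cases put $T=\{\hat x\}$. By Theorems 3.2, 3.5 and 3.6, the assertion can fail only if some pivot is the first step to reach $T$. By Lemma 3.3 and the last two of these theorems, that pivot is chosen from uncountably many rays. Given the history, at most two directions lead to $T$, and by Lemma 2.4 so do at most two rays. Thus each step has probability zero of being the first to reach $T$. There are only countably many steps. □

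For $p=2$ the first statement concerns a regular program over $\mathcal S^5_+$, and every iterate is basic and nondegenerate. So the failure occurs under all the working assumptions of [14], and is unrelated to Remark 2.3.

### 4.2 Rules in exact arithmetic

In [14] the computations are assumed to be exact, so a rule could try to aim at the bottleneck. On $(P_1)$ this is easy. We show that on $(P_2)$ it is not.

**Definition 4.3** *Let $\mathbb A_k$ be the smallest subfield of $\mathbb C$ that contains all radicals of its elements, and all roots of nonzero polynomials of degree at most $k$ with coefficients in it. A run has* degree at most $k$ *if each of its extreme rays and purification directions has a generator with entries in $\mathbb A_k$.*

Suppose that a rule starts from rational data and uses arithmetic, comparisons, coin flips, radicals, and roots of polynomials of degree at most $k$. Then its runs have degree at most $k$, however long it computes between steps. This includes all rational linear algebra, and exact spectral decompositions of matrices of order at most $k$.

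We use two known theorems.

- *Uniform position* ([2], Chapter III, §1). Let $C$ be an irreducible complex projective curve of degree $\ell$, not contained in a hyperplane. The monodromy group of its general hyperplane section is the symmetric group $\mathrm{Sym}(\ell)$. This group equals the Galois group of the section over the field of rational functions in the coefficients of the hyperplane [7].
- *Hilbert's irreducibility theorem*, in the form of Cohen [6]. Let a separable polynomial with coefficients in $\mathbb Q[t_1,\dots,t_h]$ have Galois group $\Gamma$ over $\mathbb Q(t_1,\dots,t_h)$. Then for all but $O(H^{h-1/2}\log H)$ integer points of $[-H,H]^h$, the specialized polynomial has Galois group $\Gamma$ over $\mathbb Q$.

**Lemma 4.4** *Fix $q\ge3$, and let $\ell=2^q$. For all but $O(H^{q+3/2}\log H)$ of the integer points $(\lambda,\beta)\in\Omega$ with entries at most $H$, we have $\hat\theta\in\mathbb A_\ell\setminus\mathbb A_{\ell-1}$.*

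**Proof** We clear the square roots by multiplying over all choices of signs, as is done for the $k$-ellipse in [12]:

$$\rho(\theta)=\prod_{\varepsilon\in\{\pm1\}^q}\Big(\beta-\lambda_0\theta-\sum_i\varepsilon_i\lambda_i\sqrt{\theta^2+a_i^2}\Big).$$

The product is even in each square root, so it is a polynomial in $\theta,\lambda,\beta$ with rational coefficients. It vanishes at $\hat\theta$. Put $\kappa_\varepsilon=\lambda_0+\sum\varepsilon_i\lambda_i$. Then $\rho$ has degree $\ell$ in $\theta$, with leading coefficient $\prod\kappa_\varepsilon$. Moreover,

$$\beta^{-\ell}\rho(\beta t)\longrightarrow\prod_\varepsilon(1-\kappa_\varepsilon t)\qquad(\beta\to\infty).$$

So for general $(\lambda,\beta)$ its $\ell$ roots are distinct.

Let $C\subseteq\mathbb C^{q+1}$ be the curve $s_i^2=\theta^2+a_i^2$, $i=1,\dots,q$. Its coordinate ring is free over $\mathbb C[\theta]$, with the squarefree monomials in the $s_i$ as a basis. The polynomials $\theta^2+a_i^2$ are squarefree and pairwise coprime, so their square roots generate a field of degree $\ell$ over $\mathbb C(\theta)$. The coordinate ring embeds in this field, and $C$ is irreducible. It lies in no hyperplane, since $1,\theta,s_1,\dots,s_q$ are linearly independent over $\mathbb C$.

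The roots of $\rho$ are the $\theta$-coordinates of the points of $C$ on the hyperplane $\lambda_0\theta+\sum\lambda_is_i=\beta$. A general hyperplane misses the points of $C$ at infinity, and those with some $s_i=0$. Two points of such a section with the same $\theta$ would give a multiple root. So the points correspond bijectively to the roots. By uniform position, $\rho$ has Galois group $\mathrm{Sym}(\ell)$ over $\mathbb C(\lambda,\beta)$, and hence over $\mathbb Q(\lambda,\beta)$. By Cohen's theorem the group remains $\mathrm{Sym}(\ell)$ at all integer points outside a set of the stated size.

Fix such a point. Clearly $\hat\theta\in\mathbb A_\ell$. Suppose that $\hat\theta\in\mathbb A_{\ell-1}$. Then $\hat\theta$ lies in the last field of a finite tower $\mathbb Q=k_0\subseteq k_1\subseteq\cdots$, in which each step is a Galois extension whose group is solvable or a subgroup of $\mathrm{Sym}(\ell-1)$. Let $\Gamma_j$ be the Galois group of $\rho$ over $k_j$. Then $\Gamma_{j+1}$ is normal in $\Gamma_j$, and $\Gamma_j/\Gamma_{j+1}$ is a quotient of $\mathrm{Gal}(k_{j+1}/k_j)$.

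Suppose that $\Gamma_j$ contains the alternating group. Since $\ell\ge8$, the group $\Gamma_{j+1}$ either contains it too or is trivial. The latter is impossible, because $\Gamma_j$ is not solvable and has order at least $\ell!/2>(\ell-1)!$. By induction, $\rho$ is irreducible over every $k_j$. It therefore has no root in any of them, a contradiction. □

**Theorem 4.5** *Fix $q\ge3$ and $\epsilon\in(0,1)$. For all but a fraction $O(H^{-1/2}\log H)$ of the integer points of $\Omega_\epsilon$ with entries at most $H$, the program $(P_2)$ has the following properties.*

1. *It is regular, and its data, its optimal solution and the basic solution $x^0$ are rational.*
2. *Every run from $x^0$ of degree at most $2^q-1$, finite or infinite, closes less than the fraction $\epsilon$ of the initial gap.*
3. *Some run from $x^0$ of degree at most $2^q$ reaches the optimum in two pivots.*

**Proof** The nonempty open cone $\Omega_\epsilon$ contains $\Theta(H^{q+2})$ such integer points. So it suffices to consider those satisfying the conclusion of Lemma 4.4. Statement 1 was proved in Section 3.2.

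Consider a run of degree at most $\ell-1$, where $\ell=2^q$. We claim that all its iterates have entries in $\mathbb A_{\ell-1}$. Suppose that $x$ does, and let $U$ be formed from a maximal independent set of its columns. The steplength $\alpha^*$ is a root of $\det(U^t(x+\alpha f)U)$. This is a nonzero polynomial over $\mathbb A_{\ell-1}$, of degree at most $2q+1\le\ell-1$. The claim follows by induction.

Since $\hat\theta\notin\mathbb A_{\ell-1}$, the run never reaches $\hat x$. Now 2 follows from Theorem 3.5(1). The entries of $\hat x$ lie in $\mathbb A_\ell$, so 3 follows from Theorem 3.5(3). □

**Remark 4.6** One may write $(P_2)$ over the single cone $\mathcal S^{2q+1}_+$, with equations setting the off-block entries to zero. Statement 2 remains true. Indeed, the last column of $f$ vanishes on $\Phi$, so the last column of $g$ is that of the block-diagonal matrix $f+g$. Hence $g-\delta\bar g\succeq0$, and the proof of Theorem 3.5(1) applies. This formulation, however, has degenerate feasible solutions.

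## 5 Conclusion

We have shown that strict feasibility, nondegeneracy and strict complementarity do not make the simplex-type method converge under

- any noisy rule, even over $\mathcal S^5_+$;
- any exact rule of degree below $2^q$, over $(\mathcal S^2_+)^q\times\mathbb R_+$ with $q\ge3$.

Within these two models, a general convergence theorem therefore requires a change in the admissible steps. No choice of pivot rule is enough.

Our results do not exclude an exact rule of unrestricted degree; on $(P_2)$ such a rule succeeds. We also leave two questions open.

- Do Theorems 3.6 and 4.5 have analogues for regular programs over a single semidefinite cone?
- Can the data in Theorem 4.5 be chosen with bit length polynomial in $q$? The constants in our counting argument depend on $q$, so it gives no such bound.
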